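# A short proof of the recovery condition for block generalized orthogonal matching pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block generalized orthogonal matching pursuit (BgOMP) reconstructs a block $K$-sparse signal by selecting $N$ blocks per iteration. Qi et al. [17] showed that each iteration selects a correct block, until the support is found or the algorithm stops, if the block restricted isometry constant satisfies $\delta_{NK+1}<1/\sqrt{K/N+1}$ and the nonzero blocks are large enough relative to the $\ell_2$ noise level. We give a short, self-contained proof of this result, including its finer form for a prescribed number of iterations. The existing proofs rest on a difference-of-squares identity for specially tuned test vectors. Ours compares the estimation error with the vector of correlations, and the factor $\sqrt{K/N+1}$ comes from one Cauchy–Schwarz inequality in the plane. The proof allows unequal block sizes and arbitrary tie-breaking.

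*Keywords:* Compressed sensing; Block sparsity; Generalized orthogonal matching pursuit; Restricted isometry property

## 1. Introduction

Compressed sensing [1,2] seeks a sparse vector $\mathbf x\in\mathbb R^n$ given the measurements

$$\mathbf y=\mathbf\Phi\mathbf x+\mathbf v,\qquad \|\mathbf v\|_2\le\varepsilon, \tag{1}$$

where $\mathbf\Phi\in\mathbb R^{m\times n}$ is known, $\mathbf v$ is noise, and typically $m\ll n$. Two standard greedy methods are orthogonal matching pursuit (OMP) [3], which selects one index per iteration, and generalized OMP (gOMP) [4], which selects $N$. Their guarantees are often expressed through the restricted isometry property (RIP) and its constants $\delta_p$.

For OMP, Davenport and Wakin [5] proved that $\delta_{K+1}<1/(3\sqrt K)$ ensures noise-free recovery of $K$-sparse signals. The bound was relaxed to $1/(\sqrt K+1)$ in [6], and Mo [7] reached the sharp value $1/\sqrt{K+1}$. Wen et al. [8] extended this to noisy measurements under a lower bound on the nonzero entries. For gOMP, the condition $\delta_{NK+1}<1/(\sqrt{K/N}+1)$ of [9] was relaxed to $\delta_{NK+1}<1/\sqrt{K/N+1}$ in [10,11].

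When the nonzero entries are grouped in blocks, one uses the block RIP [12] and block algorithms such as block OMP (BOMP) [13]. Wen et al. [14] obtained the bound $1/\sqrt{K+1}$ for BOMP, and Li and Wen [15] weakened the accompanying condition on the block norms. The block version of gOMP was analyzed by Chen and Ge [16], under the name block orthogonal multi-matching pursuit, and by Qi et al. [17], under the name BgOMP. Both papers obtain the bound $1/\sqrt{K/N+1}$. The noise condition of [17] saves a factor of order $\sqrt K$ in the main term of that of [16].

The proofs in [14,16,17] use a device that goes back to Mo [7]. They construct two test vectors involving the parameter

$$\alpha=-\frac{\sqrt{s/N+1}-1}{\sqrt{s/N}},$$

where $s$ is a sparsity level. The gap between correct and incorrect correlations is bounded by a difference of two squared norms, and the RIP is applied to each. The noise requires separate estimates. The proof in [15], for $N=1$, uses a similar identity with a free parameter that is optimized afterwards.

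This paper makes two contributions.

- We prove the main theorem of [17] from the definition of the block RIP, without test vectors, a tuning parameter, projected sensing matrices or mixed norms. The central step (Lemma 2) takes two lines and covers noisy and noise-free measurements together.
- We deduce the other two recovery theorems of [17]. Under their hypotheses, we also show that the stopping rule cannot end the algorithm before the whole support has been selected.

The technique is adapted from the analysis of thresholding algorithms, in particular Foucart's analysis of hard thresholding pursuit [18] and the identification lemma for subspace pursuit of Song, Xia and Liu [19, Lemma 6]. Remark 1 explains what is borrowed and what is changed. To our knowledge, this route to the sharp bound has not been recorded before.

Section 2 recalls the definitions and Section 3 describes the algorithm. Section 4 contains the analysis, with two proofs placed in the appendices, and Section 5 concludes.

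We write $\Omega=\{1,\dots,L\}$ for the set of block indices. For $U\subseteq\Omega$, $\mathbf u_U$ and $\mathbf\Phi_U$ are the subvector and the column submatrix formed by the blocks in $U$, and $U-V$ denotes a set difference. For matrices, $\|\cdot\|_2$ is the spectral norm.

## 2. Block sparsity and block RIP

### 2.1. Block sparsity

Fix block sizes $d_1,\dots,d_L$ with sum $n$; they need not be equal. Split each $\mathbf u\in\mathbb R^n$ into blocks $\mathbf u[i]\in\mathbb R^{d_i}$, and split the columns of $\mathbf\Phi$ into the corresponding blocks $\mathbf\Phi[i]$. The support of $\mathbf u$ is the set of indices $i$ with $\mathbf u[i]\ne\mathbf 0$. The vector is *block $p$-sparse* if its support has at most $p$ elements.

Throughout, $\mathbf x$ in (1) is block $K$-sparse with support $S$. For $\mathbf x\neq\mathbf 0$ we put

$$\mu=\min_{i\in S}\|\mathbf x[i]\|_2>0 .$$

### 2.2. Block RIP

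**Definition 1** ([12]). The block restricted isometry constant $\delta_p$ of $\mathbf\Phi$ is the least $\delta\ge0$ such that

$$(1-\delta)\|\mathbf u\|_2^2\le\|\mathbf\Phi\mathbf u\|_2^2\le(1+\delta)\|\mathbf u\|_2^2 \tag{2}$$

for every block $p$-sparse $\mathbf u$.

The class of admissible vectors grows with $p$, so $\delta_p$ is nondecreasing in $p$.

## 3. Description of the BgOMP algorithm

**Algorithm 1** (BgOMP [17]).

*Input:* $\mathbf y$, $\mathbf\Phi$, $K$, $\varepsilon\ge0$, and an integer $N$ with $1\le N\le L$.

*Initialize:* $j=0$, $\Lambda^0=\emptyset$, $\mathbf x^0=\mathbf 0$, $\mathbf r^0=\mathbf y$.

*While* $j<K$ and $\|\mathbf r^j\|_2>\varepsilon$:

1. Let $W^{j+1}$ consist of $N$ indices $i\in\Omega$ with the largest values of $\|\mathbf\Phi[i]^{\mathrm T}\mathbf r^j\|_2$, with ties broken arbitrarily.
2. Set $\Lambda^{j+1}=\Lambda^j\cup W^{j+1}$.
3. Let $\mathbf x^{j+1}$ minimize $\|\mathbf y-\mathbf\Phi\mathbf u\|_2$ over all $\mathbf u$ supported in $\Lambda^{j+1}$.
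4. Set $\mathbf r^{j+1}=\mathbf y-\mathbf\Phi\mathbf x^{j+1}$ and increase $j$ by one.

*Output:* $\hat{\mathbf x}=\mathbf x^j$.

Clearly $|\Lambda^j|\le Nj$. After $j$ iterations, define the error and the correlation vector by

$$\mathbf z=\mathbf x-\mathbf x^j,\qquad \mathbf g=\mathbf\Phi^{\mathrm T}\mathbf r^j=\mathbf\Phi^{\mathrm T}(\mathbf\Phi\mathbf z+\mathbf v). \tag{3}$$

The error $\mathbf z$ is supported in $S\cup\Lambda^j$ and agrees with $\mathbf x$ outside $\Lambda^j$. The normal equations of the least-squares step give

$$\mathbf g_{\Lambda^j}=\mathbf 0. \tag{4}$$

## 4. RIP based recovery condition analysis

The block RIP makes $\mathbf g$ close to $\mathbf z$, whereas an iteration that finds no new correct index forces them apart. The following two lemmas quantify these statements. The first is standard (see, e.g., [19, Lemmas 1 and 2] for blocks of size one).

**Lemma 1.** *Let $\mathbf z$ and $\mathbf g$ be as in (3), let $U\supseteq S\cup\Lambda^j$ satisfy $|U|\le p$, and put $\delta=\delta_p$. Then*

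$$\|(\mathbf z-\mathbf g)_U\|_2\le\delta\|\mathbf z\|_2+\sqrt{1+\delta}\,\varepsilon. \tag{5}$$

*Proof.* Since $\mathbf z$ is supported in $U$,

$$(\mathbf z-\mathbf g)_U=(\mathbf I-\mathbf\Phi_U^{\mathrm T}\mathbf\Phi_U)\mathbf z_U-\mathbf\Phi_U^{\mathrm T}\mathbf v.$$

By (2), the eigenvalues of the symmetric matrix $\mathbf\Phi_U^{\mathrm T}\mathbf\Phi_U$ lie in $[1-\delta,1+\delta]$. Hence $\|\mathbf I-\mathbf\Phi_U^{\mathrm T}\mathbf\Phi_U\|_2\le\delta$ and $\|\mathbf\Phi_U^{\mathrm T}\|_2\le\sqrt{1+\delta}$. ∎

The second lemma is the key step. It makes no assumption on $\mathbf\Phi$ or on the noise.

**Lemma 2.** *Let $\mathbf z$ and $\mathbf g$ be as in (3), and put $T=S-\Lambda^j$ and $s=|T|$. If $W^{j+1}\cap T=\emptyset$, then, with $U=T\cup\Lambda^{j+1}$,*

$$\|\mathbf z\|_2\le\sqrt{s/N+1}\,\|(\mathbf z-\mathbf g)_U\|_2. \tag{6}$$

*Proof.* See Appendix A.

**Remark 1.** Comparing the selected correlations with the missed ones and then applying Cauchy–Schwarz is the method of [18,19]. In [19, Lemma 6], two sets of equal size are compared, which gives the factor $\sqrt2$, and the quantity bounded is the missed part of $\mathbf x$. Lemma 2 makes two changes. It compares sets of sizes $s$ and $N$, and it uses (4) to bound the *whole* error $\mathbf z$. The same norm $\|\mathbf z\|_2$ therefore appears in (5) and (6), and the two estimates combine with no loss in the RIP bound.

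We can now state the main result, which is [17, Theorem 1].

**Theorem 1.** *Assume (1) with $\mathbf x\ne\mathbf 0$, and let $k$ be an integer with $0\le k\le|S|-1$. Suppose that*

$$\delta:=\delta_{N(k+1)+|S|-k}<\frac1{\sqrt{|S|/N+1}} \tag{7}$$

*and*

$$\mu>\frac{2\varepsilon}{1-\sqrt{|S|/N+1}\,\delta}. \tag{8}$$

*Then each of the first $k+1$ iterations of BgOMP selects at least one new index of $S$, until all of $S$ has been selected or the algorithm stops.*

*Proof.* See Appendix B.

**Remark 2.** The statement in [17] also assumes equal block sizes $d$, the strict bound $\|\mathbf v\|_2<\varepsilon$, and $N(k+1)+|S|-k\le m/d$. None of these is used here. Appendix B also shows that the numerator $2\varepsilon$ in (8) can be lowered to $\sqrt{(1+1/N)(1+\delta)}\,\varepsilon$. The corresponding value in [17, Eq. (65)] is $\sqrt{2(1+\delta)}\,\varepsilon$, so this is an improvement for $N>1$.

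Taking $k=|S|-1$ gives a guarantee for the complete run.

**Theorem 2.** *Assume (1) with $\mathbf x\neq\mathbf 0$ block $K$-sparse, and suppose that*

$$\delta:=\delta_{NK+1}<\frac1{\sqrt{K/N+1}},\qquad \mu>\frac{2\varepsilon}{1-\sqrt{K/N+1}\,\delta}. \tag{9}$$

*Then BgOMP stops after $k_0\le|S|$ iterations, each of which selects a new index of $S$. Moreover,*

$$S\subseteq\Lambda^{k_0}\qquad\text{and}\qquad\|\mathbf x-\hat{\mathbf x}\|_2\le\frac{\varepsilon}{\sqrt{1-\delta}} .$$

*Proof.* For $k=|S|-1$ the order in (7) is $N|S|+1\le NK+1$, so (9) implies (7) and (8). As soon as $S\subseteq\Lambda^j$, the vector $\mathbf x$ is admissible in the least-squares step, so $\|\mathbf r^j\|_2\le\|\mathbf v\|_2\le\varepsilon$ and the algorithm stops. Theorem 1 therefore gives the first assertion.

Let $\mathbf z=\mathbf x-\hat{\mathbf x}$ and $\mathbf r=\mathbf r^{k_0}=\mathbf\Phi\mathbf z+\mathbf v$. The vector $\mathbf z$ has at most $Nk_0+|S|-k_0\le NK$ nonzero blocks, so

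$$\sqrt{1-\delta}\,\|\mathbf z\|_2\le\|\mathbf\Phi\mathbf z\|_2. \tag{10}$$

Suppose that $S\not\subseteq\Lambda^{k_0}$. Then $k_0<|S|\le K$, so the algorithm stopped because $\|\mathbf r\|_2\le\varepsilon$. Also $\|\mathbf z\|_2\ge\mu$. Thus (10) gives

$$\sqrt{1-\delta}\,\mu\le\|\mathbf r-\mathbf v\|_2\le2\varepsilon.$$

This contradicts (9), because $\sqrt{1-\delta}\ge1-\delta\ge1-\sqrt{K/N+1}\,\delta$.

Hence $\mathbf z$ is supported in $\Lambda^{k_0}$, and (4) shows that $\mathbf\Phi\mathbf z$ is orthogonal to $\mathbf r$. Since $\mathbf v=\mathbf r-\mathbf\Phi\mathbf z$, we get $\|\mathbf\Phi\mathbf z\|_2\le\varepsilon$, and (10) gives the error bound. ∎

**Remark 3.** Theorem 2 contains [17, Theorem 2], where the constant printed as $\delta_{Nk+1}$ in Eq. (23) is read as $\delta_{NK+1}$. That statement leaves open the possibility of stopping before all of $S$ is found. The residual argument that excludes this is standard; compare [15,16].

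**Remark 4.** For $N>1$ the final set may also contain indices outside $S$. For $N=1$ it equals $S$, which is the BOMP result [14, Corollary 1]. In that case Li and Wen [15] have a finer condition on $\mu$ than (9), which we do not reprove.

The noise-free result [17, Theorem 3] follows at once.

**Theorem 3.** *If $\mathbf v=\mathbf 0$ and $\delta_{NK+1}<1/\sqrt{K/N+1}$, then BgOMP with $\varepsilon=0$ recovers every block $K$-sparse $\mathbf x$ exactly in at most $K$ iterations.*

*Proof.* If $\mathbf x=\mathbf 0$, the algorithm returns $\mathbf 0$ immediately. Otherwise apply Theorem 2 with $\varepsilon=0$. ∎

**Remark 5.** Chen and Ge [16, Theorem 3.4] give an example with $\delta_{NK+1}=1/\sqrt{K/N+1}$ in which a tie allows the first iteration to miss $S$. In this sense the RIP bound for selecting a correct index is sharp.

## 5. Conclusions

The recovery condition for BgOMP follows from two estimates of one quantity, the distance between the error and the correlation vector. The block RIP bounds this distance from above, and a failed selection bounds it from below. Under (7) and (8) the two bounds are incompatible. This proves the theorems of [17] under their original hypotheses, and it covers OMP, gOMP and BOMP as special cases. We do not claim that the condition on the smallest block norm is optimal.

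## Appendix A. Proof of Lemma 2

Write $W=W^{j+1}$, $A=T\cup\Lambda^j$ and $B=W-\Lambda^j$. Since $W\cap T=\emptyset$, the set $U$ is the disjoint union of $A$ and $B$. The error $\mathbf z$ is supported in $A=S\cup\Lambda^j$, so $\mathbf z_B=\mathbf 0$.

By the selection rule, none of the $s$ blocks of $\mathbf g_T$ has larger norm than any of the $N$ blocks of $\mathbf g_W$. Since $\mathbf g$ vanishes on $\Lambda^j$,

$$\|\mathbf g_A\|_2=\|\mathbf g_T\|_2\le\sqrt{s/N}\,\|\mathbf g_W\|_2=\sqrt{s/N}\,\|(\mathbf z-\mathbf g)_B\|_2 .$$

The triangle inequality and the Cauchy–Schwarz inequality in $\mathbb R^2$ now give

$$\|\mathbf z\|_2\le\|(\mathbf z-\mathbf g)_A\|_2+\sqrt{s/N}\,\|(\mathbf z-\mathbf g)_B\|_2\le\sqrt{1+s/N}\,\|(\mathbf z-\mathbf g)_U\|_2. \qquad∎$$

## Appendix B. Proof of Theorem 1

Suppose the conclusion fails. Take the least $j\le k$ such that $T=S-\Lambda^j$ is nonempty and iteration $j+1$ is performed but selects no index of $T$. Each earlier iteration found a new index of $S$, so $s=|T|$ satisfies $1\le s\le|S|-j$. Therefore $U=T\cup\Lambda^{j+1}$ has

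$$|U|\le N(j+1)+|S|-j\le N(k+1)+|S|-k.$$

Lemmas 1 and 2 give

$$\|\mathbf z\|_2\le\sqrt{s/N+1}\,\big(\delta\|\mathbf z\|_2+\sqrt{1+\delta}\,\varepsilon\big).$$

Divide by $\|\mathbf z\|_2$, and use $\|\mathbf z\|_2\ge\|\mathbf x_T\|_2\ge\sqrt s\,\mu$ and $s\le|S|$:

$$1\le\sqrt{|S|/N+1}\,\delta+\sqrt{\Big(\frac1N+\frac1s\Big)(1+\delta)}\;\frac{\varepsilon}{\mu}.$$

The coefficient of $\varepsilon/\mu$ is at most $\sqrt{(1+1/N)(1+\delta)}\le2$. By (7) and (8), the right-hand side is then less than $1$, a contradiction. ∎

## References

[1] E.J. Candès, T. Tao, Decoding by linear programming, IEEE Trans. Inf. Theory 51 (12) (2005) 4203–4215.

[2] D.L. Donoho, Compressed sensing, IEEE Trans. Inf. Theory 52 (4) (2006) 1289–1306.

[3] J.A. Tropp, A.C. Gilbert, Signal recovery from random measurements via orthogonal matching pursuit, IEEE Trans. Inf. Theory 53 (12) (2007) 4655–4666.

[4] J. Wang, S. Kwon, B. Shim, Generalized orthogonal matching pursuit, IEEE Trans. Signal Process. 60 (12) (2012) 6202–6216.

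[5] M.A. Davenport, M.B. Wakin, Analysis of orthogonal matching pursuit using the restricted isometry property, IEEE Trans. Inf. Theory 56 (9) (2010) 4395–4401.

[6] Q. Mo, Y. Shen, A remark on the restricted isometry property in orthogonal matching pursuit, IEEE Trans. Inf. Theory 58 (6) (2012) 3654–3656.

[7] Q. Mo, A sharp restricted isometry constant bound of orthogonal matching pursuit, 2015. arXiv:1501.01708.

[8] J. Wen, Z. Zhou, J. Wang, X. Tang, Q. Mo, A sharp condition for exact support recovery with orthogonal matching pursuit, IEEE Trans. Signal Process. 65 (6) (2017) 1370–1382.

[9] S. Satpathi, R.L. Das, M. Chakraborty, Improving the bound on the RIP constant in generalized orthogonal matching pursuit, IEEE Signal Process. Lett. 20 (11) (2013) 1074–1077.

[10] J. Wen, Z. Zhou, D. Li, X. Tang, A novel sufficient condition for generalized orthogonal matching pursuit, IEEE Commun. Lett. 21 (4) (2017) 805–808.

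[11] W. Chen, H. Ge, A sharp bound on RIC in generalized orthogonal matching pursuit, 2016. arXiv:1604.03306.

[12] Y.C. Eldar, M. Mishali, Robust recovery of signals from a structured union of subspaces, IEEE Trans. Inf. Theory 55 (11) (2009) 5302–5316.

[13] Y.C. Eldar, P. Kuppinger, H. Bölcskei, Block-sparse signals: uncertainty relations and efficient recovery, IEEE Trans. Signal Process. 58 (6) (2010) 3042–3054.

[14] J. Wen, Z. Zhou, Z. Liu, M.-J. Lai, X. Tang, Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit, 2016. arXiv:1605.02894.

[15] H. Li, J. Wen, A new analysis for support recovery with block orthogonal matching pursuit, 2018. arXiv:1811.02152.

[16] W. Chen, H. Ge, A sharp recovery condition for block sparse signals by block orthogonal multi-matching pursuit, Sci. China Math. 60 (7) (2017) 1325–1340. arXiv:1607.02809.

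[17] R. Qi, D. Yang, Y. Zhang, H. Li, On recovery of block sparse signals via block generalized orthogonal matching pursuit, Signal Process. 153 (2018) 34–46.

[18] S. Foucart, Hard thresholding pursuit: an algorithm for compressive sensing, SIAM J. Numer. Anal. 49 (6) (2011) 2543–2563.

[19] C.-B. Song, S.-T. Xia, X.-J. Liu, Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants, 2013. arXiv:1309.6073.
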